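\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Every finite list of $k$-sparse split sets has covering number\\ at least $k-O(k^{1/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covering number of a finite list of $k$-sparse split sets is the number of its members needed, in the worst case, to cover the part of a $k$-sparse split set that lies in the unit cube. Variable disjunctions have covering number $k$, and Dey, Mor\'an and Xu proved that no finite list does better than $\lfloor k/2\rfloor$. We raise this lower bound to $k-\lceil (6k)^{1/3}\rceil$, so the smallest possible covering number is $(1-o(1))k$. The same authors asked whether the list of split sets with coefficients in $\{-1,0,1\}$, which is optimal for $k\le 3$, remains optimal for larger $k$. We show that this fails at $k=4$: that list has covering number $3$, while the optimum is $2$.
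\end{abstract}

\section{Introduction}\label{sec:intro}

A branch-and-bound algorithm~\cite{land} for a binary mixed integer linear program (MILP) divides a subproblem by imposing a disjunction $(\pi^\top x\le\eta)\vee(\pi^\top x\ge\eta+1)$ on the $n$ binary variables, where $\pi\in\Z^n$ and $\eta\in\Z$. The points discarded in this step form the \emph{split set}
\[
S(\pi,\eta):=\{x\in\R^n \mid \eta<\pi^\top x<\eta+1\}.
\]
We call $\pi$ its normal. The split set is \emph{$k$-sparse} if $\pi$ has at most $k$ non-zero entries. Throughout, $n\ge k\geq 1$.

Branching on single variables can force exponentially large trees~\cite{jeroslow,chvatal}, and denser disjunctions can be provably stronger~\cite{basu}. In computational work, the choice of a dense disjunction is often restricted to a finite family, typically one with coefficients in $\{-1,0,1\}$; see~\cite{owen,mahajan,yang}. Dey, Mor\'an and Xu~\cite{dmx} introduced the covering number to measure what such a restriction loses. They showed that the best covering number of a finite list lies between $\lfloor k/2\rfloor$ and $k$, determined it for $k\le3$, and bounded it by $3$ for $k=4$. We know of no later improvement of these bounds. In this paper we determine the best covering number asymptotically, and exactly for $k=4$.

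\section{Main results}\label{sec:main}

\subsection{An asymptotically tight lower bound for all finite lists}

We use the terminology of~\cite{dmx}. A collection of split sets \emph{dominates} a split set $S$ if its union contains $S\cap[0,1]^n$. Branching on every member of the collection is then at least as strong as branching on $S$.

\begin{definition}[Covering number~\cite{dmx}]
For a finite list $\F$ of $k$-sparse split sets, $C_k(\F)$ is the least $p$ such that every $k$-sparse split set is dominated by at most $p$ members of $\F$. It is infinite if there is no such $p$.
\end{definition}

A list that contains the variable split sets $\{0<x_i<1\}$ has $C_k(\F)\le k$. The bound $C_k(\F)\ge\lfloor k/2\rfloor$ of~\cite[Theorem~3]{dmx} leaves room for a well-chosen list to save a constant fraction of these $k$ disjunctions. Our first result rules this out. Let
\[
\tau(k):=\min\left\{t\in\Z_{\ge0} \;\middle|\; k\le \frac{t^3+11t+6}{6}\right\}.
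\]

\begin{theorem}\label{thm:lower}
Every finite list $\F$ of $k$-sparse split sets satisfies
\[
C_k(\F)\ \ge\ k-\tau(k)\ \ge\ k-\big\lceil (6k)^{1/3}\big\rceil .
\]
\end{theorem}

The bound $k-\tau(k)$ exceeds $\lfloor k/2\rfloor$ for every $k\ge5$. For $k=3$ it gives the value $2$, which required a separate argument in~\cite[Theorem~2]{dmx}. Some values are as follows.
\[
\begin{array}{c|cccccccc}
k & 3&4&5&6&11&31&100&1000\\ \hline
\lfloor k/2\rfloor & 1&2&2&3&5&15&50&500\\
k-\tau(k) & 2&2&3&4&8&26&92&982
\end{array}
\]

Our starting point is the argument of~\cite{dmx}. It takes a split set with geometrically growing coefficients, freezes some of the variables, and moves from a vertex of the cube along a direction orthogonal to all normals of the supposed cover. Each frozen variable costs one unit in the bound, and in~\cite{dmx} each moving variable has its own frozen partner. The new ingredient is a construction in which $t$ frozen variables serve about $t^3/6$ moving ones. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

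\subsection{The optimal covering number for $4$-sparse disjunctions}

By~\cite[Proposition~4]{dmx}, the bound $k-\tau(k)$ is attained for $k=2,3$. For $k=4$ the optimum was known to be $2$ or $3$. It turns out that the lower bound is attained here too.

\begin{theorem}\label{thm:four}
There is a finite list $\F$ of $4$-sparse split sets with $C_4(\F)=2$.
\end{theorem}

The proof, given in Section~\ref{sec:four}, covers a limiting hyperplane first and then tilts the cover by an integral approximation of that hyperplane. Diophantine approximation was used earlier to replace disjunctions with large coefficients by Dadush and Tiwari~\cite{dadush}, building on Frank and Tardos~\cite{frank}.

\subsection{The $\{-1,0,1\}$-disjunctions are not always optimal}

Let $\F_k$ consist of the $k$-sparse split sets $S(\pi,\eta)$ with $\pi\in\{-1,0,1\}^n$ and $|\eta|\le k$. This list minimizes the covering number for $k\le3$, and~\cite[Section~3]{dmx} asks whether it does so for larger $k$. Together with Theorem~\ref{thm:four}, the next result gives a negative answer.

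\begin{proposition}\label{prop:F4}
No two members of $\F_4$ dominate $\{x \mid 2<x_1+x_2+x_3+2x_4<3\}$.
\end{proposition}

Since $C_4(\F_4)\le3$ by~\cite[Proposition~4]{dmx}, it follows that $C_4(\F_4)=3$. Section~\ref{sec:F4} contains the proof of Proposition~\ref{prop:F4}.

\section{Conclusions}

With respect to covering number, variable branching is within an additive $O(k^{1/3})$ of the best finite list. The same therefore holds for $\F_k$, although $\F_4$ is not exactly optimal. We have not determined the true order of the additive term, nor whether $k-\tau(k)$ is attained for any $k\ge5$. The list in Theorem~\ref{thm:four} comes from a compactness argument, and it would be useful to have an explicit one.

These results concern the replacement of one disjunction by a fixed collection of others, and they do not give lower bounds on tree size. Indeed, if sparsity need not be preserved and the tree may be rebuilt, a branching proof of infeasibility in $[0,1]^n$ can be given coefficients bounded in terms of $n$ at the cost of a factor $O(n)$ in size~\cite[Theorem~1.1]{dadush}.

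\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

An affine function is \emph{integral} if its coefficients and its constant term are integers. The split sets are the sets $\{0<F<1\}$ with $F$ integral. We will take
\begin{equation}\label{eq:F}
F(x,y)=\sum_{i=1}^m\theta^{m-i}\big(x_i-\ell_i(y)\big),\qquad (x,y)\in\R^m\times\R^t,
\end{equation}
where $\theta$ is a large integer and the functions $\ell_i$ have the following property.

\begin{definition}
A sequence $\ell_1,\dots,\ell_m$ of integral affine functions from $[0,1]^t$ to $[-1,2]$ is \emph{admissible} if every index $j$ has a \emph{witness}. This is a point $y\in\{0,1\}^t$ such that $\ell_i(y)\in\{0,1\}$ for all $i<j$, and $(\ell_j(y),\dots,\ell_m(y))$ has one of the forms
\[
\text{(a) } (0,1,\dots,1),\qquad
\text{(b) } (0,1,\dots,1,2,*,\dots,*),\qquad
\text{(c) } (1,0,\dots,0,-1,*,\dots,*).
\]
Here $*$ is an arbitrary value, and each run written with dots may be empty.
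\end{definition}

We first show that admissibility lets us reach the split set from a vertex of the cube along any bounded integer direction in the $x$-variables.

\begin{lemma}\label{lem:line}
Let $\ell_1,\dots,\ell_m$ be admissible, let $\Delta$ be a positive integer, and define $F$ by~\eqref{eq:F} with $\theta=2\Delta+1$. For every non-zero $d\in\Z^m$ with $\|d\|_\infty\le\Delta$, there are $(v,y)\in\{0,1\}^{m+t}$ and $\lambda\in\R$ such that $v+\lambda d\in[0,1]^m$ and $0<F(v+\lambda d,y)<1$.
\end{lemma}

\begin{proof}
On the unit cube we have $|x_i-\ell_i(y)|\le2$. Hence, for $1\le s\le m$,
\begin{equation}\label{eq:tail}
\Big|\sum_{i>s}\theta^{m-i}\big(x_i-\ell_i(y)\big)\Big|\le 2\,\frac{\theta^{m-s}-1}{\theta-1}=\frac{\theta^{m-s}-1}{\Delta}.
\end{equation}
Let $j$ be the first index with $d_j\ne0$, and let $y$ be a witness for $j$. After replacing $d$ by $-d$ if necessary, $d_j>0$ in cases (a) and (b), and $d_j<0$ in case (c). Put $v_i=\ell_i(y)$ for $i\le j$. For $i>j$, put $v_i=0$ if $d_i\ge0$ and $v_i=1$ otherwise. Then $v\in\{0,1\}^m$ and $v':=v+d/\Delta\in[0,1]^m$. The first $j$ terms of~\eqref{eq:F} vanish at $(v,y)$. At $(v',y)$, the first $j-1$ terms vanish and term $j$ equals $\theta^{m-j}d_j/\Delta$.

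\begin{itemize}
\item In case (a), all terms of $F(v,y)$ are non-positive, so $F(v,y)\le0$. Applying~\eqref{eq:tail} with $s=j$ gives $F(v',y)\ge1/\Delta$.
\item In case (b), let $s$ be the position of the displayed $2$. The terms of $F(v,y)$ before position $s$ are non-positive, and term $s$ is at most $-\theta^{m-s}$. So $F(v,y)\le-1$ by~\eqref{eq:tail}. As before, $F(v',y)\ge1/\Delta$.
\item In case (c), let $s$ be the position of the displayed $-1$. The terms of $F(v,y)$ before position $s$ are non-negative, and term $s$ is at least $\theta^{m-s}$. So $F(v,y)\ge1$ by~\eqref{eq:tail}. Applying~\eqref{eq:tail} with $s=j$ gives $F(v',y)\le-1/\Delta$.
\end{itemize}
In each case $F(\cdot,y)$ takes a value in $(0,1)$ on the segment $[v,v']$.
\end{proof}

Next we construct a long admissible sequence. Its witnesses are the indicator vectors of all subsets of $\{1,\dots,t\}$ with at most three elements.

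\begin{lemma}\label{lem:seq}
For $t\ge0$ and $1\le m\le N(t):=1+t+\binom t2+\binom t3$, there is an admissible sequence of length $m$ on $[0,1]^t$.
\end{lemma}

\begin{proof}
Deleting the first function preserves admissibility, so we may assume $m=N(t)$.

List the two-element subsets of $\{1,\dots,t\}$ as $T_1,\dots,T_q$ so that $\min T_1\ge\dots\ge\min T_q$. Put $T_0=T_{q+1}=\emptyset$, with the convention $\min\emptyset=t+1$. Define bits $b_{q+1},\dots,b_0$ by
\[
b_{q+1}=0,\qquad b_{r-1}\equiv b_r+|T_{r-1}\cap T_r|\pmod 2 .
\]
Write $\langle s\rangle_r=s$ if $b_r=0$, and $\langle s\rangle_r=1-s$ if $b_r=1$. Since $|T_{r-1}\cap T_r|\in\{0,1\}$, we have
\begin{equation}\label{eq:bits}
\big\langle\, |T_{r-1}\cap T_r|\,\big\rangle_{r-1}=b_r=\langle0\rangle_r .
\end{equation}

The sequence consists of blocks $r=1,\dots,q+1$, in this order, and each function carries a set as its label.
\begin{itemize}
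\item Block $r$ begins with the function $\big\langle\sum_{a\in T_{r-1}}y_a\big\rangle_{r-1}$, labelled $T_r$.
\item It continues with the functions $\langle1-y_a\rangle_r$ for $1\le a<\min T_r$, labelled $T_r\cup\{a\}$.
\end{itemize}
All these functions map $[0,1]^t$ into $[-1,2]$. Every pair and every triple is used exactly once as a label in the first $q$ blocks. The last block uses the empty set and the singletons. Thus the length is $N(t)$.

Let $\ell_j$ lie in block $r$, let $T$ be its label, and let $y$ be the indicator vector of $T$. We check that $y$ is a witness for $j$. A pair contained in $T$ is either $T_r$ or has a smaller minimum than $T_r$. So $T$ contains none of $T_1,\dots,T_{r-1}$, and every function in blocks $1,\dots,r$ takes the value $0$ or $1$ at $y$.

Next, $\ell_j(y)=\langle0\rangle_r$. This is~\eqref{eq:bits} if $\ell_j$ begins its block, and it is immediate otherwise. Every later function of block $r$ has the form $\langle1-y_a\rangle_r$ with $a\notin T$, and so takes the value $\langle1\rangle_r$.

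If $r=q+1$, we obtain form (a). If $r\le q$, then $T_r\subseteq T$, so the first function of block $r+1$ takes the value $\langle2\rangle_r$. This gives form (b) if $b_r=0$ and form (c) if $b_r=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $t=\tau(k)$ and $m=k-t$. Since $N(t)+t=(t^3+11t+6)/6$, we have $1\le m\le N(t)$. Also $t\le\lceil(6k)^{1/3}\rceil$. Let the integer $M\ge1$ bound the absolute values of the entries of all normals in $\F$, and put $\Delta=(kM)^k$. Take $F$ from Lemmas~\ref{lem:line} and~\ref{lem:seq}, with $(x,y)$ as the first $k$ coordinates of $\R^n$. Then $S=\{0<F<1\}$ is a $k$-sparse split set.

Suppose that $S(\pi^1,\eta^1),\dots,S(\pi^p,\eta^p)\in\F$ dominate $S$ and that $p<m$. Let $A$ be the $p\times m$ matrix of the $x$-coefficients of their normals. By Cramer's rule, $Ad=0$ has a non-zero integer solution with $\|d\|_\infty\le k!\,M^k\le\Delta$. Lemma~\ref{lem:line} gives a point $z=(v+\lambda d,y,0)\in S\cap[0,1]^n$ with $v$ and $y$ binary. For each $i$,
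\[
(\pi^i)^\top z=(\pi^i)^\top(v,y,0)\in\Z .
\]
So $z$ belongs to none of the $p$ split sets, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:four}}\label{sec:four}

The lower bound is part of Theorem~\ref{thm:lower}. For the upper bound we may take $n=4$, because a list in $\R^4$ can be copied to every set of four coordinates. We prove the following statement.
\begin{quote}
Every infinite sequence $S_\nu=S(\pi^\nu,\eta^\nu)$ of split sets in $\R^4$ has an infinite subsequence whose members are all dominated by the same two split sets.
\end{quote}
This suffices. If no finite list worked, we could choose each $S_\nu$ so that it is not dominated by two split sets whose data are at most $\nu$ in absolute value, contradicting the statement.

We pass to subsequences freely and usually omit the superscript $\nu$. Let $B=[0,1]^4$. We may assume that every $S_\nu$ meets $B$ and, after a fixed symmetry of $B$, that $0\le\pi_1\le\pi_2\le\pi_3\le\pi_4$. We may also assume $\pi_4\to\infty$, since otherwise there is a constant subsequence.

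\subsection{Reduction to three types}

Parametrize the facets $x_4=1$ and $x_4=0$ of $B$ by $x=(z,1)$ and $x=(\mathbf 1-z,0)$, respectively, where $z\in[0,1]^3$. With $\bar\pi=(\pi_1,\pi_2,\pi_3)$, the traces of $S_\nu$ on these facets are given by $S(\bar\pi,\eta')$ and $S(\bar\pi,\eta'')$, where
\[
\eta'=\eta-\pi_4,\qquad \eta''=\pi_1+\pi_2+\pi_3-1-\eta .
\]
Note that $\eta'+\eta''<\pi_1+\pi_2$. The reflection $x\mapsto\mathbf 1-x$ exchanges $\eta'$ and $\eta''$, so we assume $\eta'\le\eta''$.

For $\zeta\in\Z$, the set $S(\bar\pi,\zeta)\cap[0,1]^3$ lies in a split set with normal
\begin{itemize}
\item $(1,1,1)$, if $\zeta<\pi_1$, or $\pi_3\le\zeta<\pi_1+\pi_2$, or $\zeta\ge\pi_2+\pi_3$;
\item $(0,1,1)$, if $\pi_1\le\zeta<\pi_2$, or $\pi_1+\pi_3\le\zeta<\pi_2+\pi_3$;
\item $(0,0,1)$, if $\pi_1+\pi_2\le\zeta<\pi_3$.
\end{itemize}
Indeed, in each case a split set with that normal partitions $\{0,1\}^3$ in the same way as $S(\bar\pi,\zeta)$, and its two sides meet the cube in integral polytopes. The values not listed are those with
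\begin{equation}\label{eq:pent}
\pi_2\le\zeta<\min\{\pi_3,\pi_1+\pi_2\}
\end{equation}
and their images under $\zeta\mapsto\pi_1+\pi_2+\pi_3-1-\zeta$.

If one of these three normals $w$ serves both traces, then $S_\nu$ is dominated by $\{0<x_4<1\}$ and a split set with normal $(w,w_4)$, where $|w_4|\le2$. Only finitely many such split sets meet $B$, so we are done if this happens infinitely often.

It does happen when $\eta'\ge\pi_1$, since then $\eta''<\pi_2$. When $0\le\eta'<\pi_1$, it happens unless $\pi_1\le\eta''<\min\{\pi_3,\pi_1+\pi_2\}$. When $\eta'<0$, the first trace is empty, and it happens unless $\eta''$ or $\eta$ satisfies~\eqref{eq:pent}. If $\eta$ satisfies~\eqref{eq:pent}, then $\{0<x_3+x_4<1\}$ and $\{1<x_1+x_2<2\}$ dominate $S_\nu$. We may therefore assume that all $S_\nu$ have the same one of the following types.
\begin{itemize}
\item[(A)] $0\le\eta'<\pi_1\le\eta''<\pi_2$.
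\item[(B)] $0\le\eta'<\pi_1$, and $\eta''$ satisfies~\eqref{eq:pent}.
\item[(C)] $\eta'<0$, and $\eta''$ satisfies~\eqref{eq:pent}.
\end{itemize}

Put $F_\nu(x)=\pi^\top x-\eta$. Call a set \emph{negative} if $F_\nu\le0$ on it for all $\nu$, \emph{positive} if $F_\nu\ge1$ on it for all $\nu$, and \emph{one-sided} if it is one of the two. The empty set is both negative and positive. In type (A), the positive vertices of $B$ are $0110$, $1110$, and all vertices with $x_4=1$ except $0001$. Type (B) adds $1010$ to these, and type (C) adds both $1010$ and $0001$. All other vertices are negative.

Along a subsequence, $F_\nu/\pi_4$ converges to an affine function $h(x)=u^\top x-c$ with $0\le u_1\le\dots\le u_4=1$. Let $P=\{x\in B\mid h(x)=0\}$. The limits of $\eta'/\pi_4$ and $\eta''/\pi_4$ are
\[
\alpha=c-u_4,\qquad \beta=u_1+u_2+u_3-c .
\]
In all three types,
\begin{equation}\label{eq:limit}
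\alpha\le u_1\le\beta\le u_3,\qquad \beta\le u_1+u_2,\qquad \alpha+\beta\le u_1+u_2 .
\end{equation}
Moreover, $\alpha\ge0$ in (A) and (B), and $\alpha\le0$ in (C). Finally, $\beta\le u_2$ in (A), and $\beta\ge u_2$ in (B) and (C).

\subsection{Two lemmas}

The first lemma turns a pair of split sets adapted to $P$ into a pair that dominates $S_\nu$. We use two classical facts. By Hoffman's bound~\cite{hoffman}, the distance from a point to the solution set of a fixed feasible linear system is at most a constant times the largest constraint violation at that point. By Dirichlet's approximation theorem, any real vector has arbitrarily large integer multiples that are arbitrarily close to integer vectors.

\begin{lemma}\label{lem:tilt}
Let $\phi,\psi$ be integral affine functions. For $i\in\{0,1\}$, put $P_i=P\cap\{\phi=i\}$ and define the \emph{cells} $D_{i0}=P_i\cap\{\psi\le0\}$ and $D_{i1}=P_i\cap\{\psi\ge1\}$. Suppose that
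\begin{itemize}
\item[(i)] $0\le\phi\le1$ on $P$, $\psi\le1$ on $P_0$, and $\psi\ge0$ on $P_1$;
\item[(ii)] each cell is a one-sided rational polytope, possibly empty;
\item[(iii)] $D_{00}$ is negative and $D_{11}$ is positive.
\end{itemize}
Then two fixed split sets dominate $S_\nu$ for all large $\nu$.
\end{lemma}

\begin{proof}
By (i), $P_0$ is described within $B$ by $h=0$ and $\phi\le0$, and $P_1$ by $h=0$ and $\phi\ge1$. We use these descriptions for the cells as well. Apply Hoffman's bound to the feasible systems and compactness of $B$ to the infeasible ones. This gives an integer $K\ge1$ such that, on $B$,
\begin{gather}
-K|h|\le\phi\le1+K|h|,\label{eq:H1}\\
-K\big(|h|+\max\{1-\phi,0\}\big)\le\psi\le1+K\big(|h|+\max\{\phi,0\}\big).\label{eq:H2}
\end{gather}
We can also require the following of $K$: if $x\in B$ violates the constraints of a cell by at most $\delta<1/K$, then that cell is non-empty and is within distance $K\delta$ of $x$.

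Put $L=2K+1$ and let $0<\varepsilon\le1/(4KL)$. Dirichlet's theorem gives an integral affine function $g=\Lambda h+\xi$, where $\Lambda\ge2K+2$, $|\xi|\le\varepsilon$ on $B$, and $\xi$ is $\varepsilon$-Lipschitz. At a vertex of a cell, $g=\xi$ is a rational number whose denominator is bounded independently of $g$. So for small enough $\varepsilon$, the function $\xi$ vanishes on all cells. Fix such a $g$. We claim that
\[
\{0<\phi+g<1\}\quad\text{and}\quad\{0<\psi+Lg<1\}
\]
dominate $S_\nu$ for all large $\nu$.

Suppose that $x\in S_\nu\cap B$ lies in neither set. Below, $h,g,\xi,\phi,\psi$ are evaluated at $x$. Let $i=0$ if $\phi+g\le0$ and $i=1$ if $\phi+g\ge1$. Define $j$ in the same way from $\psi+Lg$. Then $x$ violates the constraints of $D_{ij}$ by at most $\delta=L(\Lambda|h|+|\xi|)$. As $\nu\to\infty$, $h$ tends to zero uniformly on $S_\nu\cap B$, so $\delta<1/K$ for large $\nu$.

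Let $x^*$ be the point of $D_{ij}$ nearest to $x$, and let $\rho=\|x-x^*\|$. By (ii), $\rho>0$. Since $|\xi|\le\varepsilon\rho$, we have $\rho\le K\delta\le KL\Lambda|h|+\rho/4$. Therefore
\begin{equation}\label{eq:rho}
\rho\le2KL\Lambda|h|\qquad\text{and}\qquad|\xi|\le\Lambda|h|/2 .
\end{equation}
In particular, $h\ne0$ and $g/h\ge K+1$.

Assume $h>0$. By~\eqref{eq:H1}, $\phi+g>0$, so $i=1$. Then~\eqref{eq:H2} gives $\psi\ge-K(h+g)\ge-2Kg$, so $\psi+Lg>0$ and $j=1$. By (iii), $F_\nu(x^*)\ge1$. For large $\nu$, \eqref{eq:rho} yields
\[
\frac{F_\nu(x)-F_\nu(x^*)}{\pi_4}\ \ge\ h-\Big\|\frac{\pi}{\pi_4}-u\Big\|\,\rho\ >\ 0 .
\]
Thus $F_\nu(x)>1$, contradicting $x\in S_\nu$. If $h<0$, the upper bounds in~\eqref{eq:H1} and~\eqref{eq:H2} give $i=j=0$ in the same way. Then $F_\nu(x)<F_\nu(x^*)\le0$, again a contradiction.
\end{proof}

The second lemma supplies $\psi$ in the main case. We write $\bar u=(u_1,u_2,u_3)$, and $e_1,e_2,e_3$ for the unit vectors of $\R^3$.

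\begin{lemma}\label{lem:round}
Let $u_1,u_2,u_3,\alpha$ be any real numbers with $0<\alpha<u_1\le u_2\le u_3$, $u_1<1\le u_3$, and $\alpha\le u_1+u_2-1$. There are $w\in\Z^3$ and $j\in\Z$ such that, for $z\in[0,1]^3$:
\begin{itemize}
\item if $\bar u^\top z=\alpha$, then $w^\top z\notin\Z$;
\item if $\bar u^\top z=1$, then $w^\top z\in[j-1,j]$, and $w^\top z\in\Z$ exactly when $z\in\conv\{e_i\mid u_i=1\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $J=\{i\mid u_i<1\}$ is $\{1\}$ or $\{1,2\}$. Call a positive integer $j$ a \emph{candidate} if, for each $i\in J$, the interval $(j-1,j]$ contains a multiple $\rho_i$ of $1/u_i$. This multiple is unique, and $1$ is not a candidate. We first find an integer $R\geq 1$ such that there are more than $R\alpha$ candidates $j\le R$, and each of them has $\rho_i=j$ for at most one $i\in J$.

If $J=\{1\}$, there are $\lfloor Ru_1\rfloor$ candidates up to $R$, so any large $R$ works.

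Let $J=\{1,2\}$. If $u_1$ and $u_2$ are rational, let $q$ be their least common denominator and put $\varepsilon=0$. Otherwise, choose an integer $q\ge2$ such that $qu_1$ and $qu_2$ are within $\varepsilon<\min\{\alpha/2,1-u_2\}$ of integers. Put $R=q-1$. In both cases no candidate $j\le R$ has $\rho_1=\rho_2=j$, and $\lfloor Ru_i\rfloor\ge qu_i-1-\varepsilon$ for $i=1,2$. Of the $R-1$ intervals $(j-1,j]$ with $2\le j\le R$, exactly $\lfloor Ru_i\rfloor$ contain a multiple of $1/u_i$. So the number of candidates up to $R$ is at least
\[
\lfloor Ru_1\rfloor+\lfloor Ru_2\rfloor-(R-1)\ \ge\ q(u_1+u_2-1)-2\varepsilon\ >\ R\alpha .
\]

Say that a multiple $\sigma$ of $1/\alpha$ \emph{spoils} the candidate $j$ if $\sigma\in(j-1,j)$, or if $\sigma\in\{j-1,j\}$ and $\rho_i=j$ for some $i\in J$. To spoil two candidates, $\sigma$ would have to be an integer that spoils both $\sigma$ and $\sigma+1$. But if it spoils $\sigma$, it is a multiple of $1/u_i>1$ for some $i\in J$, and then $\sigma+1$ is not a candidate. There are at most $R\alpha$ multiples of $1/\alpha$ in $(0,R]$. Hence some candidate $j\le R$ is not spoiled.

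For this $j$, choose an endpoint $\rho^*$ of $[j-1,j]$ that is neither a multiple of $1/\alpha$ nor one of the $\rho_i$, $i\in J$. If some $\rho_i$ equals $j$, we can take $j-1$. Otherwise at least one endpoint qualifies, because $1/\alpha>1$. For $u_i=1$, put $\rho_i=\rho^*$. For $u_i>1$, let $\rho_i$ be a multiple of $1/u_i$ in $(j-1,j)$. Define $w_i=\rho_iu_i\in\Z$ for $i=1,2,3$.

If $\bar u^\top z=\gamma>0$, then $w^\top z/\gamma$ is the convex combination of $\rho_1,\rho_2,\rho_3$ with weights $u_iz_i/\gamma$. The convex hull of the $\rho_i$ contains no multiple of $1/\alpha$, which proves the first claim. For $\gamma=1$, the combination lies in $[j-1,j]$. It is an endpoint exactly when all $\rho_i$ with $z_i>0$ equal that endpoint. Then $z$ is supported either on $\{i\mid u_i=1\}$ or on a single index of $J$. The latter is incompatible with $\bar u^\top z=1$, and the second claim follows.
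\end{proof}

\subsection{Choosing $\phi$ and $\psi$}

It remains to satisfy the hypotheses of Lemma~\ref{lem:tilt}. We begin with four boundary cases. The second column of the table follows from the relations listed in and after~\eqref{eq:limit}.
\begin{center}
\begin{tabular}{llll}
\toprule
Case & Consequence & $\phi$ & $\psi$\\
\midrule
(A), $u_1=0$ & $c=u_4\le u_2+u_3$ & $x_2+x_3+x_4-1$ & $x_1+x_4+\phi-1$\\
(B), $u_1=0$ & $c=u_3$ & $x_3+x_4$ & $x_1+x_2+\phi-1$\\
(C), $u_1=0$ & $c=u_3$ & $x_3+x_4$ & $x_1+x_2+x_4+\phi-1$\\
(B), $u_1>0$, $\beta=u_3$ & $u_4\le c=u_1+u_2$ & $\sum_i x_i-1$ & $x_3+x_4$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the second column shows that $h\le0$ on $B\cap\{\phi\le0\}$ and $h\ge0$ on $B\cap\{\phi\ge1\}$, with strict inequalities where $\phi\notin[0,1]$. Thus $0\le\phi\le1$ on $P$, and $P_i$ is a face of $B_i:=B\cap\{\phi=i\}$. Also $\psi\le1$ on $B_0$ and $\psi\ge0$ on $B_1$.

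The cells are therefore faces of
\[
B_0\cap\{\psi\le0\},\quad B_0\cap\{\psi\ge1\},\quad B_1\cap\{\psi\le0\},\quad B_1\cap\{\psi\ge1\}.
\]
These polytopes are integral, because a $0/1$ matrix with two rows is totally unimodular. By the list of positive vertices, their signs are $(-,+,+,+)$ in the first row and $(-,-,-,+)$ in the other three. So Lemma~\ref{lem:tilt} applies.

From now on $u_1>0$, and $\beta<u_3$ in type (B). Rescale $u,c,\alpha,\beta$ so that $\beta=1$, which does not change $P$. Take $\phi=x_4$. In the coordinates $z$ of the two facets,
\[
P_1=\{z\in[0,1]^3\mid\bar u^\top z=\alpha\},\qquad P_0=\{z\in[0,1]^3\mid\bar u^\top z=1\}.
\]
Call a point of $P_1$ \emph{low} if $\bar\pi^\top z\le\eta'$ and \emph{high} if $\bar\pi^\top z\ge\eta'+1$. Use the same words on $P_0$, with $\eta''$ in place of $\eta'$. A subset of either facet that is low for all $\nu$, or high for all $\nu$, is one-sided. Unit vectors in $P_1$ are high. Among the unit vectors that lie in $P_0$, $e_1$ is low and $e_3$ is high, while $e_2$ is high in type (A) and low otherwise.

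We will find $w\in\Z^3$ such that $w^\top z$ stays between two consecutive integers on each of $P_0$ and $P_1$. For suitable integers $w_0$ and $w_4$, the function $\psi=w_0+\sum_{i=1}^4w_ix_i$ then takes values in $[0,1]$ on $P_0\cup P_1$. The cells are the faces on which $w^\top z$ equals one of these consecutive integers.

Condition (i) holds, and it still holds if we replace $\phi$ by $1-\phi$ or $\psi$ by $1-\psi$. Given (ii), these replacements achieve (iii) whenever one of the pairs $\{D_{00},D_{11}\}$ and $\{D_{01},D_{10}\}$ consists of a negative set and a positive set. This is automatic when some cell is empty, as happens in every case below except one that we point out. Note also that $P_1\subseteq\{0\}$ when $\alpha\le0$, so that $P_1$ then imposes no condition on $w$.

\medskip
\noindent\textbf{Case 1: the set $E=\conv\{e_i\mid u_i=1\}\subseteq P_0$ is one-sided.} By~\eqref{eq:limit}, one of the following holds.
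\begin{itemize}
\item $u_1=1$. Take $w=(1,1,1)$. On $P_0$ we have $0<w^\top z\le1$, with equality exactly on $E$. If $\alpha>0$, then $0<w^\top z\le\alpha\le1$ on $P_1$. The points of $P_1$ with value $1$, if any, form the convex hull of some unit vectors, which are high.
\item $\alpha=u_1<1$. Then $u_2\ge1$. Take $w=(0,1,1)$. On $P_0$ we have $0<w^\top z\le1$, with equality exactly on $E$. On $P_1$ we have $0\le w^\top z<1$, with equality only at $e_1$.
\item $u_1+u_2=1$. Then $\alpha\le0$. Take $w=(0,0,1)$. The cells of $P_0$ are $\{e_1+e_2\}$ and $E$.
\item $\alpha<u_1<1<u_1+u_2$. Take $w$ from Lemma~\ref{lem:round}, using a small positive number in place of $\alpha$ if $\alpha\le0$. The cells of $P_0$ are $E$ and $\emptyset$. If $\alpha>0$, both cells of $P_1$ are empty.
\end{itemize}

\noindent\textbf{Case 2: $E$ is not one-sided.} There are two possibilities. In each we define a number $\gamma\in[0,1]$ and two points $z',z''$.
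\begin{itemize}
\item Type (A) with $u_1=u_2=1$. Put $\gamma=\alpha$. Then $P_0=\conv\{e_1,e_2,e_3/u_3\}$ and $P_1=\gamma P_0$. Let $z'=\gamma e_1$ and $z''=\gamma e_2$, as points of $P_1$.
\item Type (C) with $u_2=u_3=1$. Put $\gamma=1-u_1<1$, $z'=e_1+\gamma e_2$ and $z''=e_1+\gamma e_3$. Then $P_0=\conv\{e_2,e_3,z',z''\}$ and $P_1\subseteq\{0\}$.
\end{itemize}

Suppose first that $[b\gamma,(b+1)\gamma]$ contains no integer for some $b\in\Z$. In type (A), take $w=(b,b+1,w_3)$, where $w_3=b+1$ if $u_3=1$, and $b<w_3/u_3<b+1$ otherwise. Both cells of $P_1$ are empty. One cell of $P_0$ is $\{e_1\}$, and the other is $\{e_2\}$ or $[e_2,e_3]$. In type (C), take $w=(b-\lfloor b\gamma\rfloor,b,b+1)$. Its values at $z'$ and $z''$ lie in $(b,b+1)$, so the cells of $P_0$ are $\{e_2\}$ and $\{e_3\}$.

Now suppose that there is no such $b$. Then $\gamma$ is rational, since otherwise some $b\gamma$ has fractional part in $(0,1-\gamma)$. Moreover, for each $\nu$, either $z'$ is low or $z''$ is high. If not, then in type (A)
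\[
\eta'<\gamma\pi_1\le\gamma(\pi_1+1)\le\gamma\pi_2<\eta'+1,
\]
so $b=\pi_1$ would qualify. Likewise, in type (C),
\[
\eta''-\pi_1<\gamma\pi_2\le\gamma(\pi_2+1)\le\gamma\pi_3<\eta''-\pi_1+1,
\]
so $b=\pi_2$ would qualify. Pass to a subsequence on which the same alternative always holds, and choose $w$ as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Case & $w$ & Cells of $P_0$ & Cell $w^\top z=0$ of $P_1$\\
\midrule
(A), $z'$ low & $(0,1,1)$ & $\{e_1\}$; \ $\{e_2\}$ or $[e_2,e_3]$ & $\{z'\}$\\
(A), $z''$ high, $u_3>1$ & $(1,0,1)$ & $\{e_1\}$; \ $\{e_2\}$ & $\{z''\}$\\
(A), $z''$ high, $u_3=1$ & $(1,0,0)$ & $\{e_1\}$; \ $[e_2,e_3]$ & $[z'',\gamma e_3]$\\
(C), $z'$ low & $(0,0,1)$ & $[e_2,z']$; \ $\{e_3\}$ & $P_1$\\
(C), $z''$ high & $(0,1,0)$ & $\{e_2\}$; \ $[e_3,z'']$ & $P_1$\\
\bottomrule
\end{tabular}
\end{center}
In every row, $0\le w^\top z\le1$ on $P_0$ and $P_1$, and the listed cells are rational and one-sided. The third row uses $\pi_3\ge\pi_2$.

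The remaining cell of $P_1$ is empty unless the type is (A) and $\gamma=1$. In that exceptional case both cells of $P_1$ are positive, while one cell of $P_0$ is negative and the other is positive. So (iii) can again be arranged.

Lemma~\ref{lem:tilt} thus applies in all cases, which proves Theorem~\ref{thm:four}. \qed

\section{Proof of Proposition~\ref{prop:F4}}\label{sec:F4}

Setting the other coordinates to zero, we may assume $n=4$. Let $S$ be the split set in the statement. The sets
\[
V_0=\{0001,1100,1010,0110\},\qquad V_1=\{1110,0011,0101,1001\}
\]
affinely span its two boundary hyperplanes. Suppose that $\{0<a<1\}$ and $\{0<b<1\}$ dominate $S$, where $a$ and $b$ are integral affine functions with linear coefficients in $\{-1,0,1\}$.

For $v\in V_0$ and $v'\in V_1$, say that $a$ \emph{separates} $v$ and $v'$ if $\{a(v),a(v')\}=\{0,1\}$. If it does not, then $\{0<a<1\}$ meets the open segment $(v,v')$ in an open subinterval of at most half its length. Two such subintervals cannot cover the segment. Since the segment lies in $S$, each pair $v,v'$ is separated by $a$ or by $b$.

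If $a$ is constant on $V_0$ or on $V_1$, then its linear part is a multiple of $(1,1,1,2)$, and hence zero. So $a$ cannot separate one point from all four points of the other set, and neither can $b$. Each of the eight points therefore belongs to a pair separated by $a$ and to a pair separated by $b$. It follows that $a$ and $b$ take only the values $0$ and $1$ on $V_0\cup V_1$, and that neither is constant on $V_0$ or on $V_1$.

The images of $V_0$ and $V_1$ under $(a,b)$ are thus disjoint subsets of $\{0,1\}^2$, and both coordinates vary on each image. The two images must be $\{00,11\}$ and $\{01,10\}$, in some order. Then the affine function $a-b$ is constant on one of $V_0,V_1$ but not on the other. This is impossible, because these sets span parallel hyperplanes. \qed

\end{document}
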